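# A Short Convergence Proof for a Shifted Primal-Dual Penalty-Barrier Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem for the shifted primal-dual penalty-barrier method of Gill, Kungurtsev and Robinson. It is assumed that the problem functions are continuously differentiable, that the iterates $x_k$ are bounded, and that the approximate Hessians are bounded and uniformly positive definite. The method then has a limit point that is either a complementary approximate Karush-Kuhn-Tucker (CAKKT) point, in the sense of those authors, or an infeasible stationary point. The proof rests on an identity for the merit function and an elementary bound on the barrier multipliers. It needs neither second derivatives nor the slack reset that follows the line search. Two points in the original formulation are made precise. One acceptance test is imposed componentwise, which is how the original proof uses it, and CAKKT-regularity is matched to the CAKKT condition actually used. Examples show that the theorem fails if either provision is dropped.

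**Key words.** nonlinear optimization, shifted barrier methods, primal-dual methods, global convergence, sequential optimality conditions.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C51

## 1. Introduction

This paper concerns the convergence of a method for minimizing $f(x)$ subject to $c(x)\ge0$, where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. With slack variables, the problem is

$$\underset{x\in\mathbb R^n,\ s\in\mathbb R^m}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)-s=0,\quad s\ge0. \tag{NIPs}$$

Shifts allow penalty and barrier methods to converge without driving their parameters to zero (see Powell [13] and Polyak [12]). Merit functions that are minimized in the primal and dual variables together were studied by Forsgren and Gill [8] and Gill and Robinson [10]. Gill, Kungurtsev and Robinson [9] combined these ideas. A later variant with dual shifts and a projected search, due to Gill and Zhang [11], is not considered here.

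The main result of [9] is its Theorem 4.2. Under boundedness assumptions, it identifies a subsequence of iterates whose limit points are either all CAKKT points or all infeasible stationary points. Its proof, the only one known to the author, uses eight lemmas and an intermediate theorem. All statements about [9] refer to the technical report of March 2019.

### 1.1. Contributions and organization of the paper

The theorem is proved below as Theorem 4.1, without using any result of [9]. There are three simplifications.

(i) A single identity, (2.3), confines the iterates for fixed parameters to a compact subset of the domain of the merit function. It replaces the growth-rate comparisons, nested subsequences and iterated logarithms of [9, Lemma 3.2].

(ii) Given this compactness, one continuity argument handles both sufficient decrease and positivity in the line search. No Lipschitz constant is needed, so first derivatives suffice.

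(iii) In the infeasible case, the constraint residual is identified as the limit of $-\mu^P\pi^W$, where $\mu^P$ is the penalty parameter and $\pi^W$ is the barrier multiplier. The sign, stationarity and complementarity conditions on the residual all follow from this limit. There is no need to show that the barrier parameter tends to zero. The slack reset, on which the proof in [9] depends, becomes optional.

Two provisions are needed for the theorem to be true.

- The test (4.3d) of [9] is imposed componentwise. This is the form used in the proof there (see [9, (4.13)]). With the normwise test as printed, the theorem is false.
- CAKKT-regularity means the weakest constraint qualification under which the CAKKT points of [9, Definition 4.1] are KKT points, which is its role in [9]. The condition of the same name in [3] belongs to a more demanding definition of a CAKKT point and cannot be substituted.

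Several ingredients are not new. The division into cases, Lemmas 4.1 and 4.2, and the comparison of multiplier estimates that opens the proof of Lemma 4.3 follow [9]. Viewing the merit function as a primal function plus proximity terms goes back to [8]. The line-search argument is a version of the textbook one (see Bertsekas [5, Section 1.2]). Scaling the stationarity condition by the penalty parameter is standard for safeguarded augmented Lagrangian methods [1, 6]. De Marchi [7, Lemma 4.2 and Proposition 4.4] uses this scaling, after first establishing complementarity, for an unshifted barrier method.

Section 2 treats the merit function, Section 3 its minimization, and Section 4 the convergence theorem. Section 5, which is not part of the proof, shows that the two provisions are necessary. Section 6 gives some conclusions.

### 1.2. Notation and terminology

The gradient of $f$ is $g$, the Jacobian of $c$ is $J$, and $e$ is the vector of ones. The product $a\cdot b$, and inequalities, maxima, minima and absolute values of vectors, are componentwise. The $i$th component of $a$ is $a_i$ or $[a]_i$, while $j$ and $k$ index sequences. The two-norm is $\|\cdot\|$.

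A pair $(x^*,s^*)$ is *feasible* if $c(x^*)=s^*\ge0$. It is a *KKT point* if, in addition, $g(x^*)=J(x^*)^Tz$ for some $z\ge0$ with $z\cdot s^*=0$.

## 2. The Shifted Primal-Dual Penalty-Barrier Function

The parameters of the merit function are scalars $\mu^P,\mu^B>0$ and vectors $y^E,w^E\in\mathbb R^m$ with $w^E>0$. Write $v=(x,s,y,w)$ and $t=s+\mu^Be$. On the open set $\Omega=\{v:t>0,\ w>0\}$, define

$$
\begin{aligned}
M(v)={}&f(x)-(c(x)-s)^Ty^E+\frac1{2\mu^P}\|c(x)-s\|^2+\frac1{2\mu^P}\|c(x)-s+\mu^P(y-y^E)\|^2\\
&-\sum_{i=1}^m\mu^Bw_i^E\big(\ln t_i+\ln(w_it_i)\big)+\sum_{i=1}^mw_it_i .
\end{aligned}
$$

In terms of the multiplier estimates

$$\pi^Y=y^E-\frac{c(x)-s}{\mu^P}\qquad\text{and}\qquad\pi^W_i=\frac{\mu^Bw^E_i}{s_i+\mu^B}, \tag{2.1}$$

and the matrix $D_B=\operatorname{diag}(t_i/w_i)$, the gradient of $M$ is given by

$$
\begin{aligned}
\nabla_xM&=g-J^T(2\pi^Y-y), &\qquad \nabla_yM&=\mu^P(y-\pi^Y),\\
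\nabla_sM&=2\pi^Y-y+w-2\pi^W, & \nabla_wM&=D_B(w-\pi^W).
\end{aligned} \tag{2.2}
$$

The first lemma supplies every bound that is needed while the parameters are fixed.

**Lemma 2.1.** *If $f$ and $c$ are continuous, $X\subset\mathbb R^n$ is compact and $\beta\in\mathbb R$, then $\mathcal L=\{v\in\Omega:x\in X,\ M(v)\le\beta\}$ is compact.*

**Proof.** For $\xi>0$, let $\phi_i(\xi)=\xi-\mu^Bw_i^E\ln\xi$. This function is bounded below and tends to $+\infty$ as $\xi\to0$ and as $\xi\to\infty$. Adding and subtracting $e^Tt=e^Tc-e^T(c-s)+m\mu^B$ in $M$, and completing the square in $c-s$, gives

$$M(v)=\kappa+f(x)-e^Tc(x)+\frac{\mu^P}2\|\pi^Y-e\|^2+\frac{\mu^P}2\|\pi^Y-y\|^2+\sum_{i=1}^m\big(\phi_i(t_i)+\phi_i(w_it_i)\big), \tag{2.3}$$

where $\kappa=-m\mu^B-\frac12\mu^P\|y^E-e\|^2$ is constant.

Every term in (2.3) is bounded below for $x\in X$, so every term is bounded above on $\mathcal L$. The two squares then bound $y$. The numbers $t_i$ and $w_it_i$, and hence their quotient $w_i$, lie in compact subintervals of $(0,\infty)$. Thus $\mathcal L$ is contained in a compact subset of $\Omega$, and it is closed in that subset because $M$ is continuous. ∎

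## 3. Minimizing the Penalty-Barrier Function

### 3.1. The algorithm

Fix $\eta,\gamma\in(0,1)$. The following step maps $v_k\in\Omega$ to a point $v_k^+\in\Omega$.

**Algorithm 1** (one descent step for $M$).

1. Choose a positive-definite matrix $H_k^M$ and solve $H_k^M\Delta v_k=-\nabla M(v_k)$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$v_k+\alpha\Delta v_k\in\Omega\quad\text{and}\quad M(v_k+\alpha\Delta v_k)\le M(v_k)+\eta\alpha\nabla M(v_k)^T\Delta v_k. \tag{3.1}$$
3. (Slack reset.) With $(x,s,y,w)=v_k+\alpha_k\Delta v_k$ and $\widehat s=c(x)-\mu^P\big(y^E+\frac12(w-y)\big)$, set $v_k^+=(x,\max(s,\widehat s\,),y,w)$.

The step length exists because $\Omega$ is open and $\Delta v_k$ is either zero or a descent direction. By (2.2), $\partial M/\partial s_i=2(s_i-\widehat s_i)/\mu^P-2\pi_i^W$, which is negative when $s_i\le\widehat s_i$. The reset therefore cannot increase $M$, and

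$$M(v_k^+)\le M(v_k)+\eta\alpha_k\nabla M(v_k)^T\Delta v_k\le M(v_k). \tag{3.2}$$

Nothing else about the reset is used. All the convergence results remain valid if it is skipped at some or all iterations.

### 3.2. Convergence analysis

The assumptions are those of [9], with one derivative in place of two. They are in force throughout Sections 3 and 4.

**Assumption 3.1.** *Both $f$ and $c$ are continuously differentiable.*

**Assumption 3.2.** *The matrices $H_k^M$ are bounded and uniformly positive definite.*

**Assumption 3.3.** *The sequence $\{x_k\}$ is bounded.*

**Theorem 3.1.** *Suppose that the parameters are fixed and $v_{k+1}=v_k^+$ for all $k$. Under Assumptions 3.1–3.3, the iterates lie in a compact subset of $\Omega$, and $\nabla M(v^*)=0$ at every limit point $v^*$.*

**Proof.** The first claim follows from (3.2) and Lemma 2.1. The monotone sequence $\{M(v_k)\}$ therefore converges, and (3.2) gives

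$$\alpha_k\nabla M(v_k)^T\Delta v_k\to0. \tag{3.3}$$

Take a subsequence on which $v_k\to v^*$ and $H_k^M\to H^*$. The matrix $H^*$ is positive definite, so $\Delta v_k\to d=-(H^*)^{-1}\nabla M(v^*)$ on this subsequence.

If $\nabla M(v^*)\ne0$, then $\nabla M(v^*)^Td<0$, and some power $\alpha$ of $\gamma$ satisfies

$$v^*+\alpha d\in\Omega\quad\text{and}\quad M(v^*+\alpha d)<M(v^*)+\eta\alpha\nabla M(v^*)^Td .$$

By continuity, this same $\alpha$ satisfies (3.1) for all large $k$ in the subsequence. Hence $\alpha_k\ge\alpha$ for these $k$, which contradicts (3.3). ∎

## 4. Solving the Nonlinear Optimization Problem

### 4.1. The algorithm

Optimality at $v\in\Omega$ is measured by $\chi=\chi_{\rm feas}+\chi_{\rm stny}+\chi_{\rm comp}$, where

$$\chi_{\rm feas}=\|c-s\|,\qquad\chi_{\rm stny}=\max\big(\|g-J^Ty\|,\|y-w\|\big),\qquad\chi_{\rm comp}=\|\min(q_1,q_2)\|,$$

$$q_1=\max(-s,\,|s\cdot w|),\qquad q_2=\max(\mu^Be,\,t\cdot w).$$

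These are the measures of [9], simplified using $t>0$ and $w>0$. Approximate stationarity of $M$ is tested by

$$\|\nabla_xM\|_\infty\le\tau_k,\quad\|\nabla_sM\|_\infty\le\tau_k,\quad\|y-\pi^Y\|_\infty\le\tau_k,\quad\|w-\pi^W\|_\infty\le\tau_k. \tag{4.1}$$

The first three inequalities are (4.3a)–(4.3c) of [9]. The fourth is equivalent to $|\nabla_wM|\le\tau_kD_Be$, the componentwise form of (4.3d).

**Algorithm 2** (the shifted primal-dual penalty-barrier method). Choose $v_0$ with $s_0>0$ and $w_0>0$, a vector $y_0^E$, and positive $w_0^E$, $\mu_0^P$, $\mu_0^B$, $\chi_0^{\max}$, $\tau_0$, $y_{\max}$ and $w_{\max}$.

For $k=0,1,\dots$, compute $v_k^+=(x,s,y,w)$ by Algorithm 1 with parameters $(y_k^E,w_k^E,\mu_k^P,\mu_k^B)$, and set $v_{k+1}=v_k^+$. Then carry out the first applicable case below. All tests are evaluated at $v_k^+$ with the parameters of iteration $k$, and quantities not mentioned are unchanged.

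- **O-iteration**, if $\chi\le\chi_k^{\max}$. Set $y_{k+1}^E=y$ and $w_{k+1}^E=w$, and halve $\chi^{\max}$.
- **M-iteration**, if (4.1) holds. Set $y_{k+1}^E=\max(-y_{\max}e,\min(y,y_{\max}e))$ and $w_{k+1}^E=\min(w,w_{\max}e)$, and halve $\tau$. Halve $\mu^P$ unless $\chi_{\rm feas}\le\tau_k$. Halve $\mu^B$ unless
$$\chi_{\rm comp}\le\tau_k\quad\text{and}\quad s\ge-\tau_ke. \tag{4.2}$$
If $\mu^B$ is halved, replace $s_{k+1}$ by any vector such that $s_{k+1}+\mu_{k+1}^Be>0$.
- **F-iteration**, otherwise. No parameter is changed.

Let $\mathcal O$ and $\mathcal M$ be the index sets of the O- and M-iterations. As in [9], the analysis concerns an infinite run and the points at which the tests are made. These points are written $v_{k+1}$ in [9] and $v_k^+$ here.

The distinction is immaterial if the replacement of $s_{k+1}$ simply sets the offending components to zero. It then moves each component by at most $\mu_k^B$, and only when $\mu^B$ is halved, so $v_{k+1}-v_k^+\to0$.

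### 4.2. Convergence analysis

The first definition is the version used in [9] of a condition of Andreani, Martínez and Svaiter [4]. The second is the corresponding regularity condition, formed in the manner of [2, 3].

**Definition 4.1.** A feasible pair $(x^*,s^*)$ is a *CAKKT point* if some sequence $(x_j,s_j,u_j,z_j)$ satisfies

$$(x_j,s_j)\to(x^*,s^*),\qquad z_j\ge0,\qquad z_j\cdot s_j\to0, \tag{4.3}$$

together with $g(x_j)-J(x_j)^Tu_j\to0$ and $u_j-z_j\to0$.

**Definition 4.2.** A feasible pair $(x^*,s^*)$ is *CAKKT-regular* if every limit of $(J(x_j)^Tu_j,\ z_j-u_j)$ along a sequence satisfying (4.3) has the form $(J(x^*)^Tu,\ z-u)$ with $z\ge0$ and $z\cdot s^*=0$.

**Definition 4.3.** A pair $(x^*,s^*)$ is an *infeasible stationary point* if $r^*=c(x^*)-s^*$ is nonzero and

$$J(x^*)^Tr^*=0,\qquad s^*\ge0,\qquad r^*\le0,\qquad s^*\cdot r^*=0.$$

In the proofs below, unindexed quantities are evaluated at $v_k^+$ with the parameters of iteration $k$. By Assumptions 3.1 and 3.3, the quantities $x$, $c$, $g$ and $J$ are bounded. The case of infinitely many O-iterations is considered first.

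**Lemma 4.1.** *If $|\mathcal O|=\infty$, then $\{(x_k^+,s_k^+)\}_{k\in\mathcal O}$ is bounded and its limit points are CAKKT points.*

**Proof.** As $\chi^{\max}$ is halved infinitely often, $\chi\to0$ on $\mathcal O$. Thus $c-s$, $g-J^Ty$ and $y-w$ tend to zero, and $s$ is bounded. Let $\bar s_i=s_i$ if $[q_1]_i\le[q_2]_i$, and $\bar s_i=t_i$ otherwise. In both cases

$$|\bar s_i-s_i|\le\chi,\qquad\bar s_i\ge-\chi,\qquad|\bar s_iw_i|\le\chi.$$

Hence every limit point is feasible, and the corresponding subsequence of $(x,\bar s,y,w)$ satisfies Definition 4.1. ∎

The next lemma is the only place where Theorem 3.1 is needed.

**Lemma 4.2.** *The set $\mathcal O\cup\mathcal M$ is infinite.*

**Proof.** Otherwise all late iterations are F-iterations, with fixed parameters and a fixed $\tau_k>0$. By Theorem 3.1, the iterates have a limit point $v^*\in\Omega$ with $\nabla M(v^*)=0$. The four norms in (4.1) are continuous on $\Omega$, and they vanish at $v^*$ by (2.2). So (4.1) holds at some F-iteration, which is impossible. ∎

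It remains to treat the case of finitely many O-iterations.

**Lemma 4.3.** *If $|\mathcal O|<\infty$, then $\{(x_k^+,s_k^+)\}_{k\in\mathcal M}$ is an infinite bounded sequence and its limit points are infeasible stationary points.*

**Proof.** By Lemma 4.2, $\mathcal M$ is infinite, so $\tau_k\to0$. As $\mathcal O$ is finite, $y^E$ and $w^E$ are bounded, and $\chi_k^{\max}\ge\bar\chi$ for some constant $\bar\chi>0$. All limits below are taken over $k\in\mathcal M$.

By (4.1), the vectors $y-\pi^Y$, $w-\pi^W$ and

$$\nabla_sM=(\pi^Y-y)+(\pi^Y-\pi^W)+(w-\pi^W)$$

tend to zero. Hence $y$, $w$ and $\pi^Y$ are all equal to $\pi^W+o(1)$. Substituting this into $\nabla_xM\to0$ and into the definition of $\pi^Y$ gives $\chi_{\rm stny}\to0$ and

$$g-J^T\pi^W\to0,\qquad c-s=\mu^P(y^E-\pi^W)+o(1). \tag{4.4}$$

Moreover, it is immediate from (2.1) that

$$\pi^W>0,\qquad\text{and}\qquad\pi_i^W\le w_i^E\ \text{ whenever }s_i\ge0. \tag{4.5}$$

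The nonnegative components of $s$ are bounded by (4.4) and (4.5), and the others exceed $-\mu_0^B$. Thus $s$ is bounded.

Next it is shown that

$$\chi_{\rm comp}\to0\qquad\text{and}\qquad\min(s,0)\to0. \tag{4.6}$$

If $\mu^B$ is halved finitely often, then (4.2) holds for all large $k\in\mathcal M$, which gives (4.6). Otherwise $\mu^B\to0$. In this case $s>-\mu^Be$ gives the second limit. Also $t\cdot w=\mu^Bw^E+t\cdot(w-\pi^W)\to0$, so $q_2\to0$, which gives the first.

An M-iteration fails the test for an O-iteration, so $\chi>\bar\chi$. As $\chi_{\rm stny}$ and $\chi_{\rm comp}$ tend to zero, it follows that $\liminf\|c-s\|\ge\bar\chi$. Consequently $\mu^P$ is halved at every late M-iteration, and $\mu^P\to0$.

Now let $(x,s)\to(x^*,s^*)$ on a subsequence. Then $r^*=c(x^*)-s^*\ne0$, and $s^*\ge0$ by (4.6). On this subsequence, the second relation in (4.4) gives

$$\mu^P\pi^W\to-r^* .$$

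By (4.5), it follows that $r^*\le0$ and that $r_i^*=0$ whenever $s_i^*>0$. Multiplying the first relation in (4.4) by $\mu^P$ gives $J(x^*)^Tr^*=0$. ∎

Together, these lemmas give the convergence theorem of [9].

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold for Algorithm 2, with the componentwise test (4.1). Then exactly one of the following occurs.*

(i) *$|\mathcal O|=\infty$, the sequence $\{(x_k^+,s_k^+)\}_{k\in\mathcal O}$ has limit points, and each is a CAKKT point. Each one that is CAKKT-regular in the sense of Definition 4.2 is a KKT point of* (NIPs).

(ii) *$|\mathcal O|<\infty$ and $|\mathcal M|=\infty$, the sequence $\{(x_k^+,s_k^+)\}_{k\in\mathcal M}$ has limit points, and each is an infeasible stationary point.*

**Proof.** Lemmas 4.1 and 4.3 give everything but the KKT assertion. For the sequence in Definition 4.1, $(J(x_j)^Tu_j,\ z_j-u_j)\to(g(x^*),0)$. Definition 4.2 then gives $g(x^*)=J(x^*)^Tz$ with $z\ge0$ and $z\cdot s^*=0$. ∎

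## 5. Necessity of the Two Provisions

Both examples use $\gamma=\frac12$, $\eta=\frac14$ and $\mu^P=y_{\max}=w_{\max}=1$. The unit vector in $v$-space for the last component of $w$ is denoted by $\widehat e$.

If $G=\nabla M(v_k)$ and $G^Td<0$, then the direction $\Delta v_k=d$ is obtained by taking $H_k^M$ to be the BFGS update of the identity,

$$B(G,d)=I-\frac{dd^T}{d^Td}-\frac{GG^T}{G^Td}.$$

This matrix is positive definite and continuous in $(G,d)$. It is unchanged when $G$ and $d$ are multiplied by the same positive number. The examples use such matrices, as Assumption 3.2 permits, rather than the particular matrices of [9, Section 5].

### 5.1. The test for an M-iteration

In place of the last inequality of (4.1), the test printed in [9, (4.3d)] is

$$\|D_B(w-\pi^W)\|_\infty\le\tau_k\|D_B\|_\infty. \tag{5.1}$$

The proof of [9, Lemma 4.3] infers that $\|w-\pi^W\|_\infty\le\tau_k$. This need not follow when the diagonal entries of $D_B$ differ, and with (5.1) the theorem itself fails.

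Let $f(x)=-x$, $c(x)=(x,1-x)$ and $\mu^B=\chi^{\max}=1$. With $\omega=2^{-k}$, suppose that iteration $k$ starts from

$$x=0,\quad s=(0,1),\quad y=y^E=(-1,0),\quad w=(3,\omega),\quad w^E=(1,\omega),\quad\tau_k=\omega. \tag{5.2}$$

Then $\pi^Y=y$ and $\pi^W=(1,\omega/2)$. The only nonzero block of the gradient is $\nabla_wM=(\frac23,1)$, so a matrix independent of $k$ gives $\Delta v_k=-\widehat e$.

Steps $\alpha\ge\omega$ leave $\Omega$. The step $\alpha=\omega/2$ changes $M$ by $-(1-\ln2)\omega<-\omega/8$ and is accepted. The slack reset does nothing, because $\widehat s=(-1,1-\omega/4)$.

At the new point $\chi\ge\|y-w\|\ge4$, so this is not an O-iteration. On the other hand,

$$\nabla_xM=0,\quad\nabla_sM=(0,-\omega/2),\quad y=\pi^Y,\quad\nabla_wM=(\tfrac23,0),\quad\tau_k\|D_B\|_\infty=4,$$

so it is an M-iteration under (5.1). As $\chi_{\rm feas}=0$, $\chi_{\rm comp}=\omega/2$ and $s\ge0$, neither $\mu^P$ nor $\mu^B$ changes. The updates reproduce (5.2) for $k+1$.

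To meet the requirement $s_0>0$, start instead with $s_0=(\delta,1)$ and take $\Delta v_0=v_1-v_0$. For small $\delta>0$, continuity shows that this is a descent direction and that the unit step is accepted.

Assumptions 3.1–3.3 hold and every iteration is an M-iteration. Yet the limit is feasible, and it is not a KKT point.

### 5.2. The regularity condition

Definition 4.2 is the weakest condition on the constraints under which Definition 4.1 implies the KKT conditions. To see this, suppose that the implication holds at $(x^*,s^*)$ for every linear objective, and let $(a,b)$ be a limit as in Definition 4.2. Then $J(x_j)^Tz_j\to a+J(x^*)^Tb$, so $(x^*,s^*)$ is a CAKKT point for the linear objective with this gradient. A KKT multiplier $z$ and the vector $u=z-b$ give the required form of $(a,b)$.

In (4.3), the components of $z_j$ with $s_i^*>0$ tend to zero. They may therefore be set to zero, and $s_j$ may then be replaced by $s^*$. Thus Definition 4.2 is equivalent to the cone-continuity property [2] for (NIPs), which is the condition named in the concluding section of [9].

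The CAKKT condition of [4] requires in addition that

$$u_j\cdot(c(x_j)-s_j)\to0. \tag{5.3}$$

Accordingly, the CAKKT-regularity of [3] is Definition 4.2 restricted to sequences that satisfy (5.3). This weaker condition does not suffice in Theorem 4.1. Consider

$$f(x)=[x]_2,\qquad c(x)=\big(-[x]_1,\ [x]_1\exp([x]_2),\ 6\big),\qquad x^*=0,\qquad s^*=(0,0,6).$$

The vectors $(J(x^*)^Tu,\ z-u)$ with $z\ge0$ and $z\cdot s^*=0$ are exactly those whose second component is zero. In particular, $(x^*,s^*)$ is not a KKT point. If (4.3) and (5.3) hold and $z_j-u_j$ converges, then

$$[J(x_j)^Tu_j]_2=[u_j\cdot c(x_j)]_2=\big[u_j\cdot(c(x_j)-s_j)+(u_j-z_j)\cdot s_j+z_j\cdot s_j\big]_2\to0.$$

So the point is regular in the sense of [3].

This point is nevertheless the limit of the O-iterates of a run of Algorithm 2. For $\epsilon$ a sufficiently small power of $\frac12$, let $v(\epsilon)$ be given by

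$$x=(\epsilon^2,0),\qquad s=s^*,\qquad y=w=(\epsilon^{-2},\epsilon^{-2},\epsilon).$$

At this point $g=J^Ty$ and $\chi=6\epsilon+\sqrt2\epsilon^2$. Suppose that an iteration starts from $v(\epsilon)$ with $y^E=y$, $w^E=w$, $\mu^B=\epsilon$, $\tau=2\epsilon$ and $\chi^{\max}=\frac72\epsilon$. The next two iterations may be taken as follows. In both, $\widehat s\le s$ after the step, so the slack reset does nothing.

*First iteration.* Here $\nabla M=6\widehat e+O(\epsilon)$. Take $\Delta v=-\widehat e$. Steps $\alpha\ge\epsilon$ leave $\Omega$, while $\alpha=\epsilon/2$ changes $M$ by $-3\epsilon+O(\epsilon^2)$ and is accepted. At the new point,

$$\chi_{\rm feas}=\sqrt2\epsilon^2,\qquad\chi_{\rm stny}=\tfrac12\epsilon,\qquad\chi_{\rm comp}=3\epsilon,$$

and the largest norm in (4.1) is $\frac32\epsilon+O(\epsilon^2)$. This is therefore an M-iteration that halves $\mu^B$ and keeps $\mu^P$. Replace $s$ by $(1,1,L)$ with $L$ large, and call the resulting point $\widetilde v$.

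*Second iteration.* Take $\Delta v=v(\epsilon/2)-\widetilde v$. As $L\to\infty$ with $\epsilon$ fixed,

$$M(\widetilde v)=L^2+O(L)\qquad\text{and}\qquad\nabla M(\widetilde v)^T\Delta v=-2L^2+O(L).$$

Hence the unit step is accepted for large $L$. At $v(\epsilon/2)$, $\chi=3\epsilon+O(\epsilon^2)\le\frac72\epsilon$. This is an O-iteration, and it restores the starting configuration with $\epsilon/2$ in place of $\epsilon$.

The matrices of the first iterations converge to $B(6\widehat e,-\widehat e\,)$ as $\epsilon\to0$. In the second iterations, $(\nabla M(\widetilde v),\Delta v)/L$ has a limit as $L\to\infty$. This limit is independent of $\epsilon$, and its two vectors have inner product $-2$. If $L$ is taken large enough in each cycle, these matrices also converge to a positive-definite matrix, so Assumption 3.2 holds. The run may be started at $\widetilde v$, where $s>0$, and its O-iterates satisfy $(x,s)\to(x^*,s^*)$.

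This run uses the freedom that [9, Algorithm 2] leaves in replacing $s_{k+1}$. No claim is made about the regularity condition of [3] under more restrictive replacement rules.

## 6. Conclusions

The convergence theorem of [9] has been proved with the componentwise test (4.1) and the regularity condition that matches its CAKKT definition. For fixed parameters, the necessary bounds all come from the identity (2.3). When there are only finitely many O-iterations, the relations (4.4) and (4.5) give both bounded slacks and infeasible stationarity. Under the boundedness assumptions of [9], the result holds for continuously differentiable functions, with or without the slack reset of Algorithm 1.
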